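# Fewer pivots for the sequential dual simplex method: random scaling for integer costs, best orderings for real costs

Claude

*Autonomous unpublished manuscript*

For the $n\times n$ assignment problem with $m$ edges and integer costs in $[0,C]$, we give a randomized sequential dual simplex algorithm that takes $O(n^{3/2}\sqrt{\log n}\,\log(nC))$ pivots and $O((n^2+m\sqrt{n\log n})\log(nC))$ time, in expectation on every input. It consists of runs of Akgül's method on randomly perturbed costs. For arbitrary real costs, we show that the unperturbed method needs at most $n\log_2 n$ pivots under the best ordering of the sinks and the best tie-breaking. This bound is tight within a factor of four for large $n$, but our construction of the ordering needs an optimal tree.

linear assignment problem * dual simplex * cost scaling * random perturbation * pivot bounds

The signature method of Balinski [5], its sequential variant due to Goldfarb [11], and Balinski's dual simplex method [6] all solve the assignment problem in $O(n^2)$ pivots. Akgül [2] obtained a dual simplex method that brings in the sinks one at a time and needs at most $n(n-1)/2$ pivots and $O(n^2\log n+nm)$ time. The primal method of [4] has the same asymptotic bounds; see the survey [3]. For integer costs bounded by $C$, the scaling simplex method of Ahuja and Orlin [1] takes $O(n^2\log C)$ pivots and $O(nm\log C)$ time. We know of no published dual simplex algorithm for the problem with a subquadratic pivot bound on all inputs, even for polynomially bounded $C$. Outside the simplex family, integer costs allow $O(m\sqrt n\log(nC))$ time [10], and almost linear time when $C$ is polynomially bounded [7].

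We lower the bounds of [2] in two ways. The first is a randomized algorithm for square problems with integer costs (Theorems 1 and 2). For polynomially bounded $C$ it makes $O(n^{3/2}\log^{3/2}n)$ expected pivots in $O(n^2\log n+m\sqrt n\log^{3/2}n)$ expected time. It takes the sinks in any fixed order and finds every entering edge by the usual ratio test. The second concerns the method of [2] itself, for real costs. In the worst case, the best ordering of the sinks gives $\Theta(n\log n)$ pivots (Theorems 3 and 4). This is a structural result, since the ordering is read off an optimal tree.

The scaling scheme follows Gabow and Tarjan [10], who bound the number of unassigned nodes by a duality gap divided by a dual increase. The main estimate, Lemma 4, adapts the analysis of "follow the perturbed leader" by Kalai and Vempala [12]. Dadush and Hähnle [8] used shifts of exponential noise to count pivots of the shadow simplex method.

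## 1. Preliminaries

Let $G=(U,V,E)$ be a bipartite graph with sources $U$, sinks $V$, and edge costs $c$, where $|V|=n\le |U|$ and $|E|=m$. An edge $(u,v)$ has tail $u\in U$ and head $v\in V$. An *assignment* of $S\subseteq V$ sends the sinks of $S$ to distinct adjacent sources. We assume that $V$ has an assignment.

As in [2], add a dummy sink $r$ and an edge $(u,r)$ of cost $0$ for every source $u$. Let $G_S$ be the subgraph induced on $U+S+r$. Each source supplies one unit, each sink of $S$ demands one unit, and $r$ takes the rest.

A spanning tree $T$ of $G_S$, rooted at $r$, determines a dual vector $y$: we require that $y_r=0$ and that the reduced cost
$$\bar c_{uv}=c_{uv}-y_v+y_u$$
vanish on $T$. The tree is *dual feasible* if $\bar c\ge0$ on $G_S$, which implies $y_u\ge0$ for all sources. An edge is *tight* if its reduced cost is zero. We write $d(u)$ for the degree of $u$ in $T$, and $N_T(u)$ for the set of its neighbours in $T$ other than $r$.

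A source is *free* if it is a leaf adjacent to $r$. Call $T$ *standard* for $S$ if it is dual feasible and every source is free or has degree $2$. Sending each sink of $S$ to its parent then gives a cheapest assignment of $S$, by complementary slackness. These are the trees that [2] holds between stages. Without their free sources, they are linkage trees in the theory of matching fields [14].

The costs are *generic* if no cycle of $G_V$ has alternating cost sum zero. Then only tree edges are tight, and no ties arise in (1) or (2) below.

To *pivot on* a tree edge $f$, let $Y$ be the component of $T-f$ that does not contain $r$. Choose an edge $e$ attaining
$$\min\{\bar c_{uv}: u\notin Y,\ v\in Y,\ (u,v)\ne f\}. \tag{1}$$
Add this minimum to $y$ on $Y$, and replace $T$ by $T-f+e$. The inner loop of [2] is the following.

**Algorithm A1** $(\bar u)$.
**while** $d(\bar u)=3$ **do**
  pivot on the edge joining $\bar u$ to its parent
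  $\bar u\leftarrow$ the tail of the entering edge
**end** {**while**}

The *sequential method* fixes an ordering $v_1,\dots,v_n$ of $V$ and starts from the star $T_0=G_\emptyset$. Put $S_k=\{v_1,\dots,v_k\}$. *Stage* $k$ attaches $v=v_k$ by an edge $(\bar u,v)$ attaining
$$y_v=\min\{c_{uv}+y_u:(u,v)\in E\}, \tag{2}$$
and calls A1$(\bar u)$. The result is $T_k$. We say that a source $u$ *gains* in stage $k$ if $N_{T_k}(u)\not\subseteq N_{T_{k-1}}(u)$. The first lemma is essentially in [2].

**Lemma 1.** *The tree $T_k$ is standard for $S_k$. No dual variable decreases during a stage, and $|N_{T_k}(u)|\ge|N_{T_{k-1}}(u)|$ for every source $u$. The successive values of $\bar u$ in a stage are distinct, and they are exactly the sources that gain. Their number is one more than the number of pivots.*

*Proof.* Before each pivot, $\bar u$ has degree $3$ and every other source is free or has degree $2$. The set $Y$ is the subtree at $\bar u$. It contains no free source, so it has one more sink than it has sources. Hence the leaving edge carries flow $-1$, and Hall's condition provides an edge in (1).

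After the pivot, the old $\bar u$ has degree $2$, and $Y$ hangs from the new $\bar u$, which is outside $Y$. Thus the sets $Y$ increase strictly, the values of $\bar u$ are distinct, and the loop ends with a standard tree. Each value of $\bar u$ receives one new edge, whose head is not $r$, and loses at most one edge. The new edge lies inside all later sets $Y$, so it stays. The edges at other sources do not change. Finally, the minimum in (1) is nonnegative. □

The next lemma describes a standard tree one source at a time. Duplicating a source is the device used to characterize minimal prices in assignment markets [13]. A *$u$-assignment* is defined like an assignment, except that $u$ may receive two sinks.

**Lemma 2.** *If $T$ is standard for $S$, then $N_T(u)$ is the set of sinks sent to $u$ in a cheapest $u$-assignment of $S$. For generic costs, the cheapest $u$-assignment and the standard tree are both unique.*

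*Proof.* Let $u=p_0,q_1,p_1,\dots,q_l,p_l,r$ be the tree path from $u$ to $r$, where $l\ge0$. Send $q_i$ to $p_{i-1}$ for $1\le i\le l$, and send every other sink to its parent. Then $u$ receives $N_T(u)$, and all edges used are tight. The only sources with spare capacity are $p_l$ and the free sources, and these have $y=0$. So this $u$-assignment is cheapest, by complementary slackness.

Complete any cheapest $u$-assignment by sending the spare capacity to $r$. The resulting flow uses only tight edges. For generic costs these form a tree, so the flow is unique. The sets $N_T(u)$ determine $T$, because $(u,r)\in T$ exactly when $|N_T(u)|<2$. □

**Lemma 3** (Shapley [16]). *Let $F(S)$ be the cost of a cheapest assignment of $S$. If $Q\subseteq S\subseteq S'\subseteq V$, then*
$$F(S)-F(S-Q)\le F(S')-F(S'-Q).$$

*Proof.* It suffices to show that $F(S+v)+F(S+v')\le F(S)+F(S+v+v')$ for distinct $v,v'\notin S$. Take cheapest assignments of $S$ and of $S+v+v'$. In their symmetric difference, the alternating path that starts at $v$ ends at a source and avoids $v'$. Exchanging along it gives assignments of $S+v$ and $S+v'$ with the same total cost. □

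## 2. The new algorithm

In this section and the next, $|U|=|V|=n\ge2$ and the input costs $w_e$ are integers in $[0,C]$, with $C\ge1$. Put $H=1+\frac12+\dots+\frac1n$. Arithmetic on real numbers and the drawing of an exponential random variable take unit time.

The algorithm keeps costs $b\ge0$ that differ from $w$ by node potentials. It works in *phases*, and each phase runs the sequential method on a perturbation of $b$. To limit the growth of the dual variables, each sink temporarily gets a *private source*, which can serve it at cost $P$.

**Algorithm A2.**
$b\leftarrow w$; $\varepsilon\leftarrow C$
**repeat**

1. Set $\varepsilon\leftarrow\varepsilon/2$ and $P\leftarrow\varepsilon\sqrt{nH}$. For each $e\in E$, draw an independent exponential variable $X_e$ of mean $\varepsilon$, and set $c_e\leftarrow b_e-X_e$.
2. For each $v\in V$, add a source $\hat v$, an edge $(\hat v,v)$ of cost $P$, and an edge $(\hat v,r)$ of cost $0$. Run the sequential method on this graph, starting from the star.
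3. Delete the free private sources. For each remaining private source $\hat v$ in turn, pivot on $(\hat v,v)$, delete $\hat v$, and call A1 at the tail of the entering edge.
4. Let $M$ be the assignment given by the tree. Set $b_{uv}\leftarrow b_{uv}-y_v+y_u$ for all $(u,v)\in E$.

**until** $b(M)<1$
**return** $M$

The edges outside $E$ form a tree, so every cycle contains a perturbed edge. Hence $c$ is generic with probability $1$, and we ignore the exceptional event. A private source never has degree $3$, so it remains a child of $r$. Consequently
$$y_v\le P\quad\text{throughout Step 2.} \tag{3}$$

The pivot on $(\hat v,v)$ in Step 3 is the usual dual simplex pivot that removes a basic artificial variable whose value must be zero. Its set $Y$ is the subtree at $v$. This set and the later ones contain no private source, and each has one more sink than it has sources. Hall's condition in $G$ therefore provides entering edges. Their tails lie in $U$, because all edges at the remaining private sources are in the tree. As in Lemma 1, these tails are distinct and the final tree is standard. So each removal takes at most $n$ pivots.

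For a node $x$ of $G$, let $X^*_x$ be the largest $X_e$ over the edges of $E$ at $x$. It is a maximum of at most $n$ independent exponential variables, so $\mathbb E X^*_x\le\varepsilon H$.

**Lemma 4.** *For any $b\ge0$, the expected number of pivots in Step 2 is at most $4n(P/\varepsilon+H)$.*

*Proof.* By Lemma 1, the pivots of a stage are made at distinct sources of $U$, all of which gain. It is therefore enough to show that a fixed $u\in U$ gains in at most $4(P/\varepsilon+H)$ stages in expectation. Condition on the variables $X_e$ of all edges not at $u$.

Let $F(S)$ be the cost of a cheapest assignment of $S$ to the sources other than $u$, private ones included. It is finite and is fixed by the conditioning. Let $Q$ range over the sets of at most two sinks of $V$ adjacent to $u$. Define
$$a_k(Q)=F(S_k)-F(S_k-Q)-\sum_{v\in Q}b_{uv}\qquad\text{if }Q\subseteq S_k,$$
and $a_k(Q)=-\infty$ otherwise. Put
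$$\sigma_k(Q)=a_k(Q)+\sum_{v\in Q}X_{uv},\qquad \Phi_k=\max_Q\sigma_k(Q).$$

The cheapest $u$-assignment of $S_k$ that sends exactly $Q$ to $u$ costs $F(S_k)-\sigma_k(Q)$. By Lemma 2, the set $Q_k=N_{T_k}(u)$ is the unique maximizer of $\sigma_k$. By Lemma 3, every $\sigma_k(Q)$ is nondecreasing in $k$, and so is $\Phi_k$. The private sources give $F(S_k)-F(S_k-Q)\le|Q|P$. Hence
$$\Phi_0=0,\qquad \Phi_n\le2P+2X^*_u. \tag{4}$$

Fix $k\ge1$ and a nonempty $Q\subseteq S_k$. Let $A$ be the event $Q_k=Q$, and put
$$\delta=a_k(Q)-a_{k-1}(Q),\qquad \gamma=\sigma_k(Q)-\max_{Q'\not\supseteq Q}\sigma_k(Q').$$
Here $\delta\in[0,\infty]$ is a constant, and $\gamma>0$ on $A$.

Add $t\ge0$ to $X_{uv}$ for each $v\in Q$. This raises $\sigma_k(Q')$ by $|Q\cap Q'|t$. So $Q$ remains the maximizer, and $\gamma$ grows by at least $t$. The translation multiplies the joint density by $\exp(-|Q|t/\varepsilon)$. Therefore
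$$\Pr(A,\ \gamma>t)\ge\exp(-2t/\varepsilon)\Pr(A). \tag{5}$$

Suppose that $A$ holds. Lemma 1 gives $|Q_{k-1}|\le|Q|$, so there are two cases. If $Q_{k-1}=Q$, then $u$ does not gain, and $\Phi_k-\Phi_{k-1}=\delta$. Otherwise $Q_{k-1}\not\supseteq Q$, and
$$\Phi_k-\delta=\sigma_{k-1}(Q)\le\Phi_{k-1}\le\sigma_k(Q_{k-1})\le\Phi_k-\gamma .$$
Thus a gain implies $\gamma\le\delta$, and in both cases $\Phi_k-\Phi_{k-1}\ge\min(\gamma,\delta)$. Using (5) for each of these facts, we obtain
$$\Pr(A,\ u\text{ gains in stage }k)\le\bigl(1-\exp(-2\delta/\varepsilon)\bigr)\Pr(A),$$
$$\mathbb E\bigl[(\Phi_k-\Phi_{k-1})\mathbf 1_A\bigr]\ge\int_0^\delta\Pr(A,\ \gamma>t)\,dt\ge\frac\varepsilon2\bigl(1-\exp(-2\delta/\varepsilon)\bigr)\Pr(A).$$

A source that gains has $Q_k\neq\emptyset$. Summing over $Q$ therefore gives
$$\Pr(u\text{ gains in stage }k)\le\frac2\varepsilon\,\mathbb E[\Phi_k-\Phi_{k-1}].$$
The sum over $k$ telescopes, and (4) completes the proof. □

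Let $\Gamma$ be the least $b$-cost of an assignment of $V$ in $G$ at the start of a phase, and let $\Xi=\sum_{u\in U}X^*_u$. Then $\mathbb E\,\Xi\le nH\varepsilon$.

**Lemma 5.** *At most $(\Gamma+\Xi)/P$ private sources are in use after Step 2. After Step 4, $b\ge0$ and $b(M)\le\Xi$.*

*Proof.* Suppose that $j$ private sources are in use. Since $b\ge0$, the assignment found in Step 2 has $c$-cost at least $jP-\Xi$. It is cheapest and $c\le b$ on $E$, so its cost is at most $\Gamma$. This proves the first claim. The new value of $b_e$ is $\bar c_e+X_e$, which is nonnegative and equals $X_e$ on $M$. □

**Theorem 1.** *For every feasible $n\times n$ assignment problem with integer costs in $[0,C]$, and every fixed ordering of the sinks, Algorithm A2 stops with probability $1$ and returns an optimal assignment. Its expected number of pivots is $O(n^{3/2}\sqrt{\log n}\,\log(nC))$.*

*Proof.* The problem is square, so $w(M')-b(M')$ is the same for all assignments $M'$ of $V$. Since $b\ge0$, the inequality $b(M)<1$ puts $w(M)$ less than $1$ above the optimum. By integrality, $M$ is optimal.

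Imagine that the phases continue after the stopping test is met. Phase $t$ has $\varepsilon=C2^{-t}$. In every phase $\mathbb E\Gamma\le2nH\varepsilon$. For the first phase this follows from $\Gamma\le nC$, and for the others from Lemma 5. Hence the number $j$ of removals in Step 3 satisfies
$$\mathbb E j\le3nH\varepsilon/P=3\sqrt{nH}. \tag{6}$$
By Lemma 4 and $H\le n$, the expected number of pivots in a phase is at most
$$4n(\sqrt{nH}+H)+3n\sqrt{nH}\le11\,n\sqrt{nH}.$$

Apply this bound to the first $t^*=\lceil\log_2(n^5C)\rceil$ phases. Phase $t+1$ is actually executed only if $\Xi\ge1$ in phase $t$, which has probability at most $nHC2^{-t}$. So the expected number of phases after phase $t^*$ is at most $2n^{-3}$. Each of them makes at most $2n^2$ pivots. □

## 3. Implementation and time complexity

The implementation in [2] scans every edge into $Y$ in every stage. We shall see that in Step 2 it suffices to scan the nearly tight edges, apart from occasional full scans. The perturbation keeps these edges few.

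**Lemma 6.** *For each $k$, the expected number of edges with reduced cost at most $\varepsilon$ with respect to the tree $T_k$ of Step 2 is $O(n)$.*

*Proof.* Let $e\in E$ have its head in $S_k$, and suppose that $e\notin T_k$ and $\bar c_e\le\varepsilon$. Increase $X_e$ by $2\varepsilon$, and let $T'$ be the standard tree for the new costs. Then $T'\ne T_k$, because $T_k$ is no longer dual feasible. If $e\notin T'$, then $T'$ is also standard for the old costs, contrary to Lemma 2. So $e\in T'$. The translation multiplies the density by $\exp(-2)$, whence
$$\Pr(e\notin T_k,\ \bar c_e\le\varepsilon)\le\exp(2)\Pr(e\in T_k).$$
Now sum over $e$. There are $O(n)$ tree edges, and $O(n)$ edges outside $E$. □

We first recall how a stage is carried out in [2]. A clock records the sum of the minima (1) so far. Each node of $Y$ stores the time at which it joined $Y$, so its current dual value is available in constant time. A Fibonacci heap [9] holds the sources outside $Y$, each keyed by the time at which its first edge into $Y$ becomes tight. Insertions and key decreases take $O(1)$ amortized time, and extractions take $O(\log n)$.

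Extracting a source gives the next entering edge. If the source is not free, the part of its old subtree that is still outside $Y$ joins $Y$, and the edges into the sinks of that part are scanned. At the end, one graph search rebuilds the tree and $y$. Apart from scans and extractions, a stage takes $O(n)$ time. With full scans it takes $O(m+n\log n)$ time, and we use this version for each removal in Step 3.

In Step 2, each sink $v$ already present keeps a number $\lambda_v$ and a list $L_v$ of edges into $v$, such that
$$y_v\le\lambda_v\le y_v+\varepsilon,\qquad c_{uv}+y_u>\lambda_v\quad\text{for all edges }(u,v)\notin L_v. \tag{7}$$
To *refresh* $v$, set $\lambda_v=y_v+\varepsilon$ and list all edges with $c_{uv}+y_u\le\lambda_v$. A sink is refreshed when it is attached by (2). Dual variables never decrease, so (7) persists until $y_v$ reaches $\lambda_v$. We modify the stage as follows.

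- When $v$ joins $Y$, scan only $L_v$. Drop the edges with $c_{uv}+y_u>\lambda_v$, and use the others to update the keys. Insert $v$ in the heap, keyed by the time at which $y_v$ will reach $\lambda_v$.
- When a sink $v$ is extracted, advance the clock to its key and refresh $v$. Update the keys from the new list, and reinsert $v$.

By (7), an unlisted edge always has positive reduced cost. So the extracted sources still solve (1) exactly, and the pivots are unchanged.

**Theorem 2.** *Under the assumptions of Theorem 1, Algorithm A2 can be implemented in $O((n^2+m\sqrt{n\log n})\log(nC))$ expected time, in the unit-cost model of Section 2.*

*Proof.* Consider Step 2 of one phase. The value $y_v$ starts at or above $-X^*_v$, and by (3) it never exceeds $P$. It grows by $\varepsilon$ between refreshes. The expected number of refreshes of $v$ is therefore at most $1+P/\varepsilon+H=O(\sqrt{nH})$. Each costs $O(\deg_G v+\log n)$, including the extraction. All refreshes together take $O((m+n\log n)\sqrt{nH})$ expected time. By Lemma 4, the extractions of sources fit in the same bound.

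Next consider the scan of $L_v$ when $v$ joins $Y$ in stage $k$. If $v=v_k$, charge it to the first refresh. Otherwise, charge each dropped edge to the refresh that listed it. A retained edge has current reduced cost at most $\varepsilon$, by (7). Since the stage began, $y_v$ has not changed and $y_u$ has not decreased. So this edge also had reduced cost at most $\varepsilon$ with respect to $T_{k-1}$. By Lemma 6, retained edges cost $O(n)$ per stage in expectation.

Thus Step 2 takes expected time
$$O\bigl(n^2+(m+n\log n)\sqrt{nH}\bigr)=O\bigl(n^2+m\sqrt{n\log n}\bigr).$$
By (6), Step 3 obeys the same bound, and Steps 1 and 4 take $O(m)$ time. This accounts for the first $t^*$ phases. Whatever the past, any later phase takes $O(n^3)$ expected time, and the expected number of such phases is at most $2n^{-3}$. □

## 4. The best ordering of the sinks

We return to the sequential method with no perturbation and no private sources. As observed in [2], for generic costs its course depends only on the ordering of $V$. We find a good ordering by undoing the stages. Each backward pivot offers a choice between two subtrees, and we take the smaller.

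**Theorem 3.** *Consider any feasible problem with real costs and $|V|=n\le|U|$. There is an ordering of $V$, with a choice among ties in (1) and (2) if any occur, for which stage $k$ makes at most $\lfloor\log_2k\rfloor$ pivots for every $k$. The total is at most $n\log_2n$. Given a standard tree for $V$, the ordering can be found with at most $n\log_2n$ ratio tests.*

*Proof.* Let $T^0$ be standard for a set $S$ of size $k\ge1$. We find a sink $v\in S$ and a standard tree for $S-v$ from which a stage leads to $T^0$ in at most $\lfloor\log_2k\rfloor$ pivots. Repeating this from $S=V$ proves the theorem.

Choose a source $u_0$ of degree $2$ adjacent to $r$, and let $f_0$ be its other edge. Let $Z_0$ be the component of $T^0-f_0$ that does not contain $r$. We construct dual feasible trees $T^i$, edges $f_i$ with tails $u_i$, and subtrees $Z_i$, such that:

(i) $Z_i$ is the component of $T^i-f_i$ that does not contain $r$. It contains the head of $f_i$, and all its sources have degree $2$.

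(ii) For $i\ge1$, the source $u_i$ has degree $3$ in $T^i$, and every other source is free or has degree $2$.

Suppose that $Z_{i-1}$ is not a single sink. Then it contains a source, and every source has an edge to $r$. So we may choose an edge $e_i$ of least reduced cost among those with tail in $Z_{i-1}$ and head outside it. Let $u_i$ be its tail. Subtracting this reduced cost from $y$ on $Z_{i-1}$ shows that
$$T^i=T^{i-1}-f_{i-1}+e_i$$
is dual feasible, and (ii) holds. The forest $Z_{i-1}-u_i$ has two components. Let $Z_i$ be one with the fewest sinks, and let $f_i$ join it to $u_i$. Then (i) holds.

The number of sinks is at least halved each time. Hence $Z_p$ is a single sink $v$ for some $p\le\lfloor\log_2k\rfloor$. The tree $T^p-v$ is standard for $S-v$.

Now run a stage that adds $v$ to $T^p-v$. Since $T^p$ is dual feasible, $f_p$ attains (2), so we reach $T^p$ with $\bar u=u_p$. Suppose that we have reached $T^i$ with $\bar u=u_i$ and $i\ge1$. The edge from $u_i$ to its parent is $e_i$, so A1 pivots on $e_i$ with $Y=Z_{i-1}$. The edge $f_{i-1}$ enters $Y$. It attains (1), because $T^i-e_i+f_{i-1}=T^{i-1}$ is dual feasible. So we reach $T^{i-1}$ with $\bar u=u_{i-1}$. After $p$ pivots we are at $T^0$, where $d(u_0)=2$ and the stage ends. □

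**Theorem 4.** *For every sufficiently large $n$, there are costs on the complete $n\times n$ bipartite graph for which the sequential method makes more than $\frac14n\log_2n$ pivots under every ordering of the sinks.*

*Proof.* Let $U=\{u_1,\dots,u_n\}$ and $D=2n+1$. Choose independent, uniformly random bijections $\rho_i:V\to\{1,\dots,n\}$, and put
$$c_{u_iv}=iD^n+\rho_i(v)D^{n-i}.$$
We say that $u_i$ prefers the sinks with smaller $\rho_i$. Suppose that each source is used at most twice. Then, for $0\le i\le n$, the second terms of all sources after $u_i$ add up to at most $2n\sum_{l>i}D^{n-l}<D^{n-i}$. So costs are minimized lexicographically: first the sum of the first terms, then the second terms of $u_1$, then those of $u_2$, and so on.

Fix an ordering of the sinks, and let $i<k$. A cheapest $u_i$-assignment of $S_k$ uses the sources $u_1,\dots,u_{k-1}$, with $u_i$ used twice. The sources $u_1,\dots,u_{i-1}$ take in turn their favourite remaining sinks. They leave a set $R_i(k)$ of size $k-i+1$. By Lemma 2, $N_{T_k}(u_i)$ consists of the two favourites of $u_i$ in $R_i(k)$.

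If one set is obtained from another by adding a sink, the same is true after the favourite is deleted from each. By induction on $i$, the set $R_i(k)$ is therefore $R_i(k-1)$ with one sink added. The order in which sinks arrive in $R_i$ depends only on $\rho_1,\dots,\rho_{i-1}$.

For $3\le t\le n-i+1$, let $I_{it}$ indicate that the $t$-th arrival is one of the two favourites of $u_i$ among the first $t$ arrivals. If $I_{it}=1$, then $u_i$ gains in stage $t+i-1$. Given $\rho_1,\dots,\rho_{i-1}$, the relative ranks of the successive arrivals under $\rho_i$ are independent and uniform. Hence all the $I_{it}$ are independent, and $\Pr(I_{it}=1)=2/t$.

Their sum $I$ has mean $2n\ln n-O(n)$, so
$$\mathbb E\,5^{-I}\le\exp\bigl(-\tfrac45\mathbb EI\bigr)=\exp\bigl(-1.6\,n\ln n+O(n)\bigr).$$
By Lemma 1, there are at least $I-n$ pivots. Since $\frac14\log_25<0.59$, Markov's inequality gives
$$\Pr\bigl(I\le n+\tfrac14n\log_2n\bigr)\le\exp\bigl(-1.01\,n\ln n+O(n)\bigr).$$
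This is less than $1/n!$ for large $n$. A union bound over the orderings completes the proof. □

## 5. Conclusion and remarks

For square problems with polynomially bounded integer costs, Algorithm A2 lowers the pivot bound of [2] from $O(n^2)$ to an expected $O(n^{3/2}\log^{3/2}n)$. Its expected time bound is then never worse than $O(n^2\log n+nm)$. On complete graphs it is $O(n^{5/2}\log^{3/2}n)$, in place of $O(n^3)$.

Small costs and a random ordering would not achieve this without the perturbation. Number the sinks $1,\dots,n$, and let $(u_i,j)$ cost $ij$, as in the example of Machol and Wien [15]. By Lemma 2 and the rearrangement inequality, for $i<k$ the set $N_{T_k}(u_i)$ consists of the $i$-th and $(i+1)$-th largest sinks of $S_k$. For $i\le k-2$, the source $u_i$ therefore gains whenever the new sink is among the $i+1$ largest. Under a uniformly random ordering this has probability $(i+1)/k$. So the method of [2] makes at least $n^2/4-O(n)$ expected pivots, although $C=n^2$.

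Algorithm A2 changes the costs and restarts between phases, so its pivots do not form a single path on the dual polyhedron of the input. It is not strongly polynomial, and it does not overtake the non-simplex algorithms of [7,10]. Theorem 3 holds for all real costs, but it uses an optimal tree to choose the ordering. We leave open whether a dual simplex algorithm can guarantee $o(n^2)$ pivots for all real costs without such advance information.
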